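\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\hat{\mathcal{J}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Distortion Perception Coding over Gaussian Channels without Common Randomness: Half-Bit Separation and Near-Optimal Hybrid Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Source-channel separation can fail when perception is measured on whole blocks and the terminals share no randomness. We study the size of this failure on the Gaussian channel. For every finite memoryless source, additive distortion measure and sub-decomposable perception measure, separate coding at power $\Gamma+\sqrt{\Gamma(1+\Gamma)}$ is at least as good as joint coding at power $\Gamma$. This costs less than half a bit per channel use, and no smaller power works for all sources. For the quadratic Gaussian source with perfect realism, we give a hybrid code whose distortion is within $10\%$ of the optimum at every power and bandwidth ratio, and whose ratio to the optimum tends to one at high power. It is exactly optimal among codes whose channel input is Gaussian given a decodable index. Under bandwidth expansion with energy at most $1/24$ per source symbol, it is exactly optimal among all codes, and we obtain the whole distortion-perception region.
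\end{abstract}

\section{Introduction}
A perception constraint asks that a reconstruction be distributed like the source \cite{blau}. Tian, Chen and Narayanan \cite{TCN} examined whether source-channel separation survives such a constraint. Under regularity assumptions, it does when perception is measured symbol by symbol, and also when it is measured on blocks (the strong sense) and common randomness is available. In the remaining case, strong-sense perception without common randomness, an example from \cite{Qu} shows that it does not.

Two questions remain in that case: how much can joint coding gain, and what should replace separation? Qu et al.\ \cite{Qu} gave a hybrid scheme that can beat both separate and uncoded transmission. To our knowledge, however, the only general converse for this problem is the one that grants unlimited common randomness. It cannot measure the cost of having none. Even for a Gaussian source on a Gaussian channel, the optimum has been known only at matched bandwidth.

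We address both questions for the Gaussian channel with unit noise variance, power $\Gamma$, and $\kappa$ uses per source symbol. We first find the exact power that separate coding needs in order to match joint coding for all finite memoryless sources and sub-decomposable perception measures. The extra power is worth less than half a bit per channel use. This is an approximate separation theorem in the spirit of \cite{TCDS}.

We then consider the Gaussian source with squared error and perfect realism. We construct a code whose digital message selects a subspace, and whose analog signal carries coordinates in that subspace. Its distortion $D^\star$ is explicit, and we prove three converses for it.
\begin{itemize}
\item For all $(\kappa,\Gamma)$, $D^\star$ is at most $1.1$ times the optimum, and the ratio tends to one as $\Gamma\to\infty$. It follows that at high power, the absence of common randomness multiplies the optimal distortion by exactly $2^{(1-\kappa)_+}$. Under separation the factor is $2$.
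\item For all $(\kappa,\Gamma)$, $D^\star$ is optimal among codes whose input is Gaussian given a decodable index. The encoder and the decoder may otherwise be arbitrary.
\item For $\kappa\ge1$ and $\kappa\Gamma\le1/24$, $D^\star$ is optimal among all codes. For $\kappa>1$, neither separate nor uncoded transmission attains it.
\end{itemize}
We do not prove exact optimality among all codes for the other mismatched parameters.

Several ingredients come from earlier work. The half-bit argument splits the channel as in the Gaussian case of Wyner's common information \cite{XLC}; related auxiliary variables appear in converses for channel simulation \cite{Had}. Hybrid digital-analog coding \cite{MP} and signaling by subspaces \cite{ZT} are classical, and our code can be viewed as the scheme of \cite{Qu} applied to long super-symbols with a particular auxiliary variable. The second converse uses concavity in a covariance matrix, which Chen, Ho and Issa \cite[Prop.~5.5]{CHI} proved for systems with a transitive symmetry. We derive the variant that we need from Raufi's matrix Pr\'ekopa theorem \cite{Raufi,CE}.

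Section \ref{sec:prelim} sets up the problem. Sections \ref{sec:general} and \ref{sec:gauss} state the results for general and Gaussian sources, and Section \ref{sec:proofs} proves them. Section \ref{sec:conc} concludes, and the appendix proves an auxiliary inequality.

\section{Preliminaries and Problem Definitions}\label{sec:prelim}
\subsection{Notation and Preliminaries}
Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. The standard Gaussian law on $\R^n$ is $\gamma_n$, and $\KL(S)$ is the relative entropy of the law of $S\in\R^n$ with respect to $\gamma_n$. The quadratic Wasserstein distance is $W_2$. Throughout, $\kappa,\Gamma>0$ and
\[
C(\Gamma)=\tfrac12\log(1+\Gamma),\qquad \varrho(x)=\sqrt{x/(1+x)},\qquad \rho=\varrho(\Gamma),\qquad D_0=(1+\Gamma)^{-\kappa}.
\]
Let $h_p$, $p\in\{0,1,\ldots\}^m$, be the orthonormal Hermite polynomials of $\gamma_m$. If $(A_i,B_i)$ are independent standard Gaussian pairs with correlations $\rho_i$, Mehler's formula states that $\E[h_p(B)|A]=h_p(A)\prod_i\rho_i^{p_i}$. The next inequality is proved in the appendix.

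\begin{prop}\label{prop:level}
Let $A\sim\gamma_m$ and $S\in\R^n$ be jointly distributed with $\KL(S)<\infty$. For all $\ell_1,\ldots,\ell_m>0$,
\[
\sum_p\frac{|\E[S\,h_p(A)]|^2}{1+\sum_i\ell_ip_i}\le 2\KL(S)+\sum_{i=1}^m\log\Big(1+\frac1{\ell_i}\Big).
\]
\end{prop}

\subsection{Joint and Separate Coding Regions}
We follow the definitions of \cite{TCN} and omit superscripts on blocks. The source block $S$ has $n$ i.i.d.\ symbols. Distortion is the expected per-symbol average of a finite function $\delta\ge0$, and perception is $\frac1nd_n(P_S,P_{\hat S})$. The measures $d_n\ge0$ vanish on equal arguments and are \emph{sub-decomposable}: between two product laws with the same block structure, $d_n$ is at most the sum of its values on the blocks.

\begin{definition}
A joint code is a Markov chain $S\to X\to Y\to\hat S$ with $X\in\R^m$, $m\le\kappa n$, $\E|X|^2\le m\Gamma$, and $Y=X+N$, where $N\sim\gamma_m$ is independent of everything at the encoder. The region $\J(\Gamma)$ is the closure of the set of distortion-perception pairs $(D,P)$ that such codes achieve for all large $n$.
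\end{definition}

Both terminals may randomize privately. Replacing the channel by a noiseless message of entropy at most $nR$ defines the closed region $\hat{\mathcal G}$ of triples $(R,D,P)$. The separate coding region is
\[
\J'(\Gamma)=\{(D,P):(\kappa C(\Gamma),D,P)\in\hat{\mathcal G}\}.
\]
It suffices to construct codes at the large multiples of a fixed length, since the decoder can fill the remaining positions with independent source samples.

\subsection{The Quadratic Gaussian Problem}
Here $S\sim\gamma_n$, the distortion is squared error, and $d_n=W_2^2$. Let
\[
D_J=\min\{D:(D,0)\in\J(\Gamma)\}.
\]
A decoder can finish with an optimal transport to the source law. Hence $D_J$ is also the least asymptotic distortion under \emph{perfect realism}, meaning $P_{\hat S}=P_S$. At $P=0$, separate coding gives distortion $2D_0$ \cite{SLY,Wagner}, and the optimum with unlimited common randomness is $2(1-\sqrt{1-D_0})$ \cite{Qu}.

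\begin{definition}\label{def:gs}
A sequence of joint codes uses \emph{Gaussian signaling} if each encoder generates, along with $X$, a finite-valued index $M$ such that $H(M|Y)=o(n)$ and $X$ is Gaussian given $M$. The conditional mean and covariance may depend on $M$, and the covariance may be singular.
\end{definition}

Separate coding has zero conditional covariance, and uncoded transmission has constant $M$. The definition allows any nonlinear or random map from $S$ to $(M,X)$ that produces such a law, and any decoder.

\section{Coding for General Sources}\label{sec:general}
\begin{theorem}\label{thm:half}
Let $\Gamma^+=\Gamma+\sqrt{\Gamma(1+\Gamma)}$. For every finite memoryless source, distortion function, sub-decomposable perception measure and $\kappa$,
\[
\J(\Gamma)\subseteq\J'(\Gamma^+).
\]
For each $\Gamma$, this statement becomes false if $\Gamma^+$ is replaced by a smaller number.
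\end{theorem}

Since $1+\Gamma^+=(1+\Gamma)(1+\rho)=1/(1-\rho)$, the extra capacity is $\frac12\log(1+\rho)$. This is less than half a bit, and tends to half a bit at high power.

\section{Coding for the Gaussian Source}\label{sec:gauss}
We define an analog power $a$, its correlation $r=\varrho(a)$, and a distortion $D^\star$. For $\kappa\ge1$, let
\begin{equation}\label{eq:exp}
a=\kappa\Gamma,\qquad v_1=(1+a)D_0,\qquad D^\star=2v_1(1-r)=\frac{2D_0}{1+r}.
\end{equation}
For $\kappa<1$, let $a>0$ solve
\begin{equation}\label{eq:a}
(1+2\kappa a)^{1/\kappa}\,\frac{1+a}{1+2a}=1+\Gamma,
\end{equation}
and let
\begin{equation}\label{eq:comp}
v_2=\frac1{1+2\kappa a},\qquad v_1=(1+2a)v_2,\qquad D^\star=2(1-\kappa v_1r).
\end{equation}
The left side of \eqref{eq:a} increases strictly from $1$ to $\infty$, so $a$ is unique. Bernoulli's inequality gives $v_1<1$ for $\kappa>1$, and $a<\Gamma$ for $\kappa<1$. For $\kappa<1$ we also have
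\begin{equation}\label{eq:ids}
\kappa v_1+(1-\kappa)v_2=1,\qquad v_2=\big((1+\Gamma)(1+r^2)\big)^{-\kappa},\qquad \kappa v_1r=\frac{1+r^2}{2r}(1-v_2).
\end{equation}

\subsection{Approximate Optimality: All Codes}
\begin{theorem}\label{thm:approx}
Let $\underline D=2(1-\rho)^\kappa$ for $\kappa<1$, and $\underline D=2(1-\sqrt{1-D_0})$ for $\kappa\ge1$. In the quadratic Gaussian problem,
\[
\underline D\le D_J\le D^\star\le1.1\,\underline D .
\]
Moreover, $D^\star/\underline D\to1$ as $\Gamma\to\infty$, uniformly in $\kappa$. In particular, $D_J/D_0\to2^{(1-\kappa)_+}$ for each fixed $\kappa$.
\end{theorem}

For comparison, the limit of the last ratio is $2$ under separation and $1$ with unlimited common randomness.

\subsection{Exact Optimality: Gaussian Signaling}
\begin{theorem}\label{thm:gs}
In the quadratic Gaussian problem, for all $\kappa$ and $\Gamma$, the infimum of the asymptotic distortions of perfectly realistic codes with Gaussian signaling is $D^\star$.
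\end{theorem}

\subsection{Exact Optimality: All Codes at Low Energy}
\begin{theorem}\label{thm:exact}
In the quadratic Gaussian problem, suppose that $\kappa\ge1$ and $\kappa\Gamma\le1/24$. Then $D_J=D^\star$, and
\[
\J(\Gamma)=\Big\{(D,P):P\ge0,\ D\ge D_0+\big(\sqrt{D^\star-D_0}-\sqrt P\big)_+^2\Big\}.
\]
\end{theorem}

For $\kappa>1$, $D^\star$ is strictly below the distortion $2D_0$ of separate coding and the distortion $2(1-r)$ of uncoded transmission. It is strictly above the optimum with common randomness.

\section{Proofs of Main Theorems}\label{sec:proofs}
For $t\in(0,1)$, write $N=N_1+N_2$, with independent Gaussian terms of variances $t$ and $1-t$ per coordinate. Put $V_t=X+N_1$. Then $S\to X\to V_t\to Y\to\hat S$ is a Markov chain.

\subsection{Proof of Theorem \ref{thm:half}}
\begin{proof}
Fix a joint code and let $V=V_t$ with $t=\rho/(1+\rho)$. Data processing and the Gaussian entropy bound give
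\begin{equation}\label{eq:mid}
I(S;V)\le\frac m2\log\Big(1+\frac\Gamma t\Big)=mC(\Gamma^+),\qquad
I(\hat S;V)\le\frac m2\log\frac{1+\Gamma}{1-t}=mC(\Gamma^+).
\end{equation}
Take $R>\kappa C(\Gamma^+)$ and draw $\lceil e^{knR}\rceil$ codewords independently from $P_V^{\otimes k}$. Pass a uniformly chosen codeword independently through $P_{S|V}^{\otimes k}$ and $P_{\hat S|V}^{\otimes k}$, obtaining $S'$ and $\hat S'$. By \eqref{eq:mid} and the soft covering lemma \cite{Cuff}, their laws approach $P_S^{\otimes k}$ and $P_{\hat S}^{\otimes k}$ in total variation. By the law of large numbers, their distortion approaches that of the joint code. All three limits hold in probability over the codebook, so we may fix codebooks along which they all hold.

The source encoder converts its input to $S'$ by a maximal coupling, samples the codeword index given $S'$, and sends it. The decoder samples $\hat S'$ and converts it to the law $P_{\hat S}^{\otimes k}$ by a maximal coupling. Only private randomness is used. The couplings change the distortion by $o(1)$ because $\delta$ is bounded. By sub-decomposability, the perception is no larger than that of the joint code. Taking closures proves the inclusion.

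For sharpness, take $\kappa=1$ and $\Gamma'<\Gamma^+$. In the quadratic Gaussian problem with perfect realism, uncoded transmission at power $\Gamma$ has distortion $2(1-\rho)=2/(1+\Gamma^+)$, while separation at power $\Gamma'$ needs $2/(1+\Gamma')$. Quantize the source to finitely many values with mean squared error $\epsilon^2$, keeping squared error and $W_2^2$ as the measures. A code for either source becomes a code for the other by quantizing, or by sampling within a cell, at each end. This preserves perfect realism and changes the root distortion by at most $2\epsilon$. The gap therefore persists for small $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
\begin{proof}
\emph{Lower bound.} Let $\hat S\sim\gamma_n$. The blocks $S$ and $\hat S$ are independent given $V$, so \eqref{eq:mid} and the Gaussian distortion-rate bound yield
\[
\E|S-\hat S|^2\ge\E\big|S-\E[S|V]\big|^2+\E\big|\hat S-\E[\hat S|V]\big|^2\ge2n(1-\rho)^\kappa .
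\]
Also $\E|S-\E[S|Y]|^2\ge nD_0$, so $\E\langle S,\hat S\rangle=\E\langle\E[S|Y],\hat S\rangle\le n\sqrt{1-D_0}$. Thus $D_J\ge\underline D$.

\emph{The inner block.} Uncoded transmission handles $\kappa=1$. Since $D^\star$ is continuous in $\kappa$, we may take $\kappa\neq1$ rational. Choose integers $n_0$ and $m_0=\kappa n_0$, and put $d=\min(n_0,m_0)$. Let $Z=(O,F,u,w)$ have the following independent components. The matrices $O\in\R^{n_0\times d}$ and $F\in\R^{m_0\times d}$ are uniform among those with orthonormal columns. If $\kappa<1$, then $u=0$ and $w\in\R^{m_0}$ is uniform on the sphere $|w|^2=m_0(\Gamma-a)$. If $\kappa>1$, then $w=0$ and $u\in\R^{n_0}$ is uniform on the sphere $|u|^2=n_0(1-v_1)$. With independent $A\sim\gamma_d$ and $G\sim\gamma_{n_0}$, set
\begin{equation}\label{eq:code}
S'=u+\sqrt{v_1}\,OA+\sqrt{v_2}\,(I-OO^T)G,\qquad X=w+\sqrt a\,FA,\qquad Y=X+N.
\end{equation}
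The term with $v_2$ is absent when $\kappa>1$.

Given any value of $Z$, the second moments of $S'$ and $X$ are $n_0$ and $m_0\Gamma$. The relative entropies of $P_{S'|Z}$ from $\gamma_{n_0}$, and of $P_{Y|Z}$ from $\mathcal N(0,(1+\Gamma)I)$, are therefore the two expressions in
\begin{equation}\label{eq:R}
n_0R\triangleq-\frac d2\log v_1-\frac{n_0-d}2\log v_2=\frac{m_0}2\log(1+\Gamma)-\frac d2\log(1+a)>0.
\end{equation}
They are equal by \eqref{eq:exp}--\eqref{eq:comp}.

The corresponding unconditional relative entropies are $o(n_0)$. Indeed, each of $S'$ and $Y$ has the law of $T+\sqrt v\,G'$, where $v>0$ is fixed, $G'$ is an independent standard Gaussian vector, $T$ is rotation invariant, and $|T|/\sqrt{n_0}$ converges to a constant in $L^2$. For $Y$ take $T=X$; for $S'$ take $T=u$ or $T=\sqrt{v_1-v_2}\,OA$. Couple $T$ with a white Gaussian vector $T'$ of the same power and direction. By convexity, the relative entropy is at most $\E|T-T'|^2/(2v)=o(n_0)$. Hence, given $0<\epsilon<R/2$, we can fix $n_0$ so that $I(Z;S')$ and $I(Z;Y)$ both exceed $n_0(R-\epsilon)$.

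\emph{The outer code.} Let $n=kn_0$ and $k\to\infty$. Random coding gives a codebook of $\lceil e^{n(R-2\epsilon)}\rceil$ sequences $Z^k$ whose average error probability vanishes on both memoryless channels $Z\to S'$ and $Z\to Y$. Let $M$ be a uniform index and apply \eqref{eq:code} along its codeword; $S',X,Y$ now denote whole blocks. Fano's inequality gives $\KL(S')=nR-I(M;S')\le3\epsilon n$ for large $k$. Talagrand's inequality $W_2^2(P_{S'},\gamma_n)\le2\KL(S')$ \cite{Tal} then gives a coupling with $\E|S-S'|^2\le6\epsilon n$.

The encoder draws $S'$ from this coupling, and then draws $(M,X)$ from their law given $S'$. The decoder estimates $M$. In each inner block, it evaluates the formula for $S'$ with a fresh $G$ and with $B=F^T(Y-w)/\sqrt{1+a}$ in place of $A$. With the true index, $B$ is standard Gaussian and has correlation $r$ with $A$. The output would then have the law of $S'$, and its distortion from $S'$ would be
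\[
2\Big[\frac d{n_0}v_1(1-r)+\Big(1-\frac d{n_0}\Big)v_2\Big]=D^\star .
\]
For every index the output norm is $O(\sqrt n+|Y|+|G|)$. By Cauchy--Schwarz, decoding errors thus change the output by $o(n)$ in mean square. A final optimal transport to $\gamma_n$ gives perfect realism with root distortion at most $\sqrt{D^\star}+2\sqrt{6\epsilon}+o(1)$. Hence $D_J\le D^\star$. These codes use Gaussian signaling.

\emph{The ratio for $\kappa\ge1$.} Put $g=\sqrt{1-D_0}$, so that $r^2\le g^2\le1-e^{-a}$. Then
\[
\log\frac{D^\star}{\underline D}=\log\frac{1+g}{1+r}\le\frac{g^2-r^2}{4r^2}\le\frac1{4a}\int_0^axe^{-x}dx\le\frac1{4e}<\log1.1 .
\]
The integral expression is also at most $1/(4\Gamma)$.

\emph{The ratio for $\kappa<1$.} Let $L(x)=\log(1-\kappa+\kappa x)-\kappa\log x$. Hoeffding's lemma gives $L(x)\le(\log x)^2/8$. Put $b=(1+r^2)/(1+r)\in[0.82,1]$. Since $D^\star=2v_2(1-\kappa+\kappa b)$, \eqref{eq:ids} gives
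\[
\log\frac{D^\star}{\underline D}=L(b)+\kappa\log\frac{1+\rho}{1+r},\qquad L(b)<0.005 .
\]
By \eqref{eq:R}, $2R=L\big(\frac{1+r^2}{1-r^2}\big)$ and $1-\rho^2=(1-r^2)e^{-2R/\kappa}$. Using $(\log x)^2\le x+x^{-1}-2$, we obtain
\[
\kappa\log\frac{1+\rho}{1+r}\le\frac{\kappa(\rho^2-r^2)}{2r(1+r)}\le\frac{(1-r)R}{r}
\le\frac{1-r}{16r}\log^2\frac{1+r^2}{1-r^2}\le\frac{r^3}{4(1+r)(1+r^2)}\le\frac1{16}.
\]
The sum is below $\log1.1$. Finally, \eqref{eq:a} gives $1+\Gamma\le e^{2a}$, so $r\to1$ uniformly in $\kappa$ as $\Gamma\to\infty$. Both $L(b)$ and the fourth expression in the last display then vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gs}}
\begin{proof}
Achievability was shown above. For the converse, condition on $M$. Let $a_1\ge\cdots\ge a_m$ be the eigenvalues of the covariance of $X$, and let $\rho_i=\varrho(a_i)$. Let $A$ and $B$ be the standardized coordinates of $X$ and $Y$ in the eigenbasis, with an independent Gaussian variable as $A_i$ when $a_i=0$. The pairs $(A_i,B_i)$ are independent with correlations $\rho_i$, and $S\to A\to B\to\hat S$ is a Markov chain given $M$. From $I(M;Y)+I(X;Y|M)\le mC(\Gamma)$,
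\begin{equation}\label{eq:HM}
2H(M)\le m\log(1+\Gamma)+\E\sum_{i=1}^m\log(1-\rho_i^2)+o(n).
\end{equation}

\emph{The case $\kappa<1$.} Set $\nu=2r/(1+r^2)$ and $\ell_i=(1-\rho_i^2)/(r^2+\rho_i^2)$. We claim that for every multi-index $p$,
\begin{equation}\label{eq:cert}
\nu\Big(1+\sum_i\ell_ip_i\Big)\prod_i\rho_i^{p_i}\le1 .
\end{equation}
We may assume that $\rho_i=e^{-\tau_i}>0$ whenever $p_i>0$. Then $\ell_i=\phi(\tau_i)$, where
\[
\phi(\tau)=\frac{1+r^2}{r^2+e^{-2\tau}}-1\le\frac{e^\tau}\nu-1 .
\]
The two sides are tangent at $\tau_0=-\log r$, and the logistic function $\phi$ is convex on $[0,\tau_0]$. Let $\bar\phi$ equal the left side up to $\tau_0$ and the right side afterwards. It is convex and vanishes at $0$, so it is superadditive. Hence $\sum p_i\ell_i\le\bar\phi(\sum p_i\tau_i)\le\nu^{-1}e^{\sum p_i\tau_i}-1$, which is \eqref{eq:cert}.

Still given $M$, let $F_p=\E[Sh_p(A)]/\sqrt{v_2}$ and $G_p=\E[\hat Sh_p(B)]/\sqrt{v_2}$. By Mehler's formula and \eqref{eq:cert},
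\[
\frac\nu{v_2}\E[\langle S,\hat S\rangle|M]=\nu\sum_p\langle F_p,G_p\rangle\prod_i\rho_i^{p_i}\le\frac12\sum_p\frac{|F_p|^2+|G_p|^2}{1+\sum_i\ell_ip_i}.
\]
Apply Proposition \ref{prop:level} to both terms and average over $M$. The mean conditional relative entropy of $S/\sqrt{v_2}$ is $I(S;M)+\frac n2(v_2^{-1}-1+\log v_2)$. The same formula holds for $\hat S$, by perfect realism. Therefore
\[
\frac\nu{v_2}\E\langle S,\hat S\rangle\le2H(M)+n(v_2^{-1}-1+\log v_2)+\E\sum_{i=1}^m\log\frac{1+r^2}{1-\rho_i^2}\le n(v_2^{-1}-1)+o(n),
\]
where the last step uses \eqref{eq:HM}, \eqref{eq:ids} and $m\le\kappa n$. By \eqref{eq:ids} again, $\frac1n\E\langle S,\hat S\rangle\le\kappa v_1r+o(1)$, as required.

\emph{The case $\kappa\ge1$.} If $m<n$, append independent pairs with $a_i=\rho_i=0$. We use the decomposition behind relaxed Wyner common information \cite{GS}. For $i\le n$, put $w_i=(1-\rho_i)/(1-\rho_n)$ and write
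\[
A_i=U_i+\sqrt{w_i}A_i',\qquad B_i=U_i+\sqrt{w_i}B_i'.
\]
Here $U_i\sim\mathcal N(0,1-w_i)$ is independent of the standard Gaussian pair $(A_i',B_i')$, whose correlation is $\rho_n$. Take $U$ independent of $(S,\hat S)$ given $(M,A,B)$. Given $(M,U)$, the Markov chain persists, and Mehler's formula bounds the maximal correlation of $A$ and $B$ by $\rho_n$.

For each value of $M$, let $\sigma^2$ and $\hat\sigma^2$ be the per-symbol minimum mean squared errors of $S$ and $\hat S$ given $U$. The conditional distortion is at least $\sigma^2+\hat\sigma^2-2\rho_n\sigma\hat\sigma\ge2(1-\rho_n)\sigma\hat\sigma$. The Gaussian entropy bound and data processing give
\[
n\,\E\log\sigma\ge-I(S;M,U)\ge-H(M)+\tfrac12\E\sum_{i\le n}\log w_i,
\]
and likewise for $\hat\sigma$. By Jensen's inequality and \eqref{eq:HM}, the distortion $D$ satisfies
\[
n\log\frac D2\ge\E\sum_{i\le n}\log(1-\rho_i)-2H(M)\ge n\log D_0-\E\sum_{i\le n}\log(1+\rho_i)-o(n).
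\]
The function $\log(1+\varrho(\cdot))$ is increasing and concave, and $\E\sum a_i\le na$. The last expectation is thus at most $n\log(1+r)$, which gives $D\ge D^\star-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
The proof expands the estimation errors in the channel noise. The power constraint limits the linear part of the expansion. The nonlinear part is limited because it would let a receiver with less noise estimate the source too well.

\begin{proof}
Here $r\le1/5$. Define
\[
s=\frac{1-2r^2}{r(1+r)},\quad t=\frac1{1+s},\quad \omega=\frac{r(1+2r)}{1+2r-2r^3},\quad \sigma=1+\omega r,\quad
\theta=\frac{\omega r}{1+r},\quad \eta=\frac{\omega(2+r-\omega)}{\sigma(1+r)^2}.
\]
Substitution shows that
\begin{equation}\label{eq:par}
1+sr^2=\frac{1+r}\sigma,\qquad \frac s{1+sr^2}=\frac{1-\omega}{r(1+r)},\qquad (1-t)(\sigma-\omega)=\frac{1-\omega}{1+r}.
\end{equation}
For $r\le1/5$ we have $t\le1.04r$ and $\omega\le1.02r$, and hence
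\begin{equation}\label{eq:small}
\frac1{1-t^2}+\frac{\omega(1+r)^2}{2+r-\omega}\le1+0.23r+0.74r\le1+r .
\end{equation}

Take any perfectly realistic code with distortion $D$, and multiply $S$ and $\hat S$ by $\sqrt{2/D}$. Put $\Delta=\log(2/D)-\frac2nI(X;Y)$. We will show that $\Delta\le\log(1+r)$, which implies $D\ge D^\star$.

Write $\|\cdot\|^2=\frac1n\E|\cdot|^2$ and $W=(S,X)$. Every square-integrable vector $\xi$ has an orthogonal decomposition into $\xi^{(0)}=\E[\xi|W]$, $\xi^{(1)}=\E[\xi N^T|W]N$, and a remainder $\xi^{(2)}$. Let
\[
\xi_1=S-\E[S|Y],\qquad \xi_2=S-\hat S,\qquad \xi_X=X-\E[X|Y],\qquad x=\|\xi_1\|^2 .
\]
Then $\|\xi_2\|^2=2$ and $\frac1n\E\langle\xi_1,\xi_2\rangle=x$. Define the random positive semidefinite matrix
\[
\begin{pmatrix}\Sigma&B\\B^T&K\end{pmatrix}=\E\big[\Cov((S,X)|Y)\,\big|\,W\big].
\]
The Jacobians of $\E[S|Y]$ and $\E[X|Y]$ in $Y$ are $\Cov(S,X|Y)$ and $\Cov(X|Y)$. Gaussian integration by parts therefore gives $\xi_1^{(1)}=-BN$ and $\xi_X^{(1)}=-KN$. Write $\xi_2^{(1)}=-AN$ and $\Omega=\Cov(\xi_2^{(2)}|W)$.

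\emph{Step 1: the power constraint.} We have
\[
\E\tr K=\E|\xi_X|^2=\E\langle X,\xi_X^{(0)}\rangle,\qquad \E\tr K\ge\E|\xi_X^{(0)}|^2+\E\tr K^2 .
\]
Expanding $\E|\xi_X^{(0)}-(1-r^2)X|^2\ge0$ and using $\E|X|^2\le nr^2/(1-r^2)$ gives
\[
\E\tr K^2+(1-2r^2)\E\tr K\le nr^2(1-r^2).
\]
Let $ny$ be the expected sum of the $n$ largest eigenvalues of $K$ (all of them if $m<n$), and let $nz$ be the expected sum of the others. Since $\E\tr K^2\ge ny^2\ge n(2r^2y-r^4)$,
\begin{equation}\label{eq:power}
y+(1-2r^2)z\le r^2 .
\end{equation}
Let $V=V_t$. It equals $(1-t)X+tY$ plus independent Gaussian noise of variance $t(1-t)$. The Gaussian entropy bound, concavity, \eqref{eq:par} and \eqref{eq:power} give
\begin{align}
\frac2nI(X;V|Y)&\le\frac1n\E\log\det(I+sK)\le\log(1+sr^2)+\frac{s(y-r^2)}{1+sr^2}+sz\notag\\
&\le\log\frac{1+r}\sigma+\theta\Big(1-\frac y{r^2}\Big).\label{eq:info}
\end{align}
Let $\|B\|_*$ be the sum of the singular values of $B$. Choose a partial isometry $O\in\R^{n\times m}$ with $\tr(BO^T)=\|B\|_*$. Positivity of the block matrix gives $\|B\|_*^2\le\tr\Sigma\,\tr(OKO^T)$, and $O$ has rank at most $n$. Thus $\frac1n\E\|B\|_*\le\sqrt{xy}$. With $\beta_0=r\sqrt{1+r}$, it follows that
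\begin{equation}\label{eq:rank}
\frac{2}{n\beta_0}\E\|B\|_*\le\frac x{1+r}+\frac y{r^2}.
\end{equation}

\emph{Step 2: two entropy bounds.} Let $\xi=\omega\xi_1+(1-\omega)\xi_2$. By the Markov property, $\E[\xi|W,V]$ is $S$ minus a function of $V$. By Mehler's formula, its squared norm is at most
\[
\mathcal E=\|\xi^{(0)}\|^2+t\|\xi^{(1)}\|^2+t^2\|\xi^{(2)}\|^2 .
\]
Hence $\frac2nh(S|V)\le\log(2\pi e\sigma)+\mathcal E/\sigma-1$. Also $h(S|V)\ge h(S)-I(X;Y)-I(X;V|Y)$. Together with \eqref{eq:info}, these give
\begin{equation}\label{eq:enc}
\Delta\le\log(1+r)-1+\theta(1-y/r^2)+\mathcal E/\sigma .
\end{equation}
Perfect realism gives $h(\hat S|W)\ge h(S)-I(X;Y)$, and $\Cov(\hat S|W)=AA^T+\Omega$. Thus
\begin{equation}\label{eq:dec}
\Delta\le\tfrac1n\E\log\det(AA^T+\Omega).
\end{equation}

\emph{Step 3: adding the bounds.} Comparing the coefficients of $x$ and $\|\xi_2\|^2$ verifies that
\begin{equation}\label{eq:square}
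\frac{\|\xi\|^2}\sigma=\|\xi_2\|^2-\eta\|\xi_1-(1+r)\xi_2\|^2-\frac{\theta x}{1+r}.
\end{equation}
For $j=1,2$ and vectors or matrices $\alpha,\beta$, let
\[
Q_j(\alpha,\beta)=\eta|\beta-(1+r)\alpha|^2+\frac{1-t^j}\sigma|\omega\beta+(1-\omega)\alpha|^2 .
\]
We have $\sigma\alpha=[\omega\beta+(1-\omega)\alpha]-\omega[\beta-(1+r)\alpha]$. Cauchy--Schwarz and \eqref{eq:small} therefore give $Q_2(\alpha,\beta)\ge\frac\sigma{1+r}|\alpha|^2$.

Add \eqref{eq:enc} and \eqref{eq:dec}, and substitute \eqref{eq:square}. Discard the component of order zero in the term with $\eta$, apply the bound on $Q_2$ to the remainders, and use \eqref{eq:rank}. The result is
\begin{equation}\label{eq:sum}
2\Delta\le\log(1+r)+1+\theta+\frac1n\E\Big[\log\det(AA^T+\Omega)-Q_1(A,B)-\frac{\sigma\tr\Omega}{1+r}-\frac{2\theta}{\beta_0}\|B\|_*\Big].
\end{equation}
Work in a basis of left singular vectors of $B$, so that $\|B\|_*$ is the sum of the norms of its rows. By Hadamard's inequality, the bracket is at most a sum of $n$ values of
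\[
f(\alpha,\beta,u)=\log(|\alpha|^2+u)-Q_1(\alpha,\beta)-\frac{\sigma u}{1+r}-\frac{2\theta}{\beta_0}|\beta|,\qquad \alpha,\beta\in\R^m,\ u\ge0 .
\]

\emph{Step 4: $f\le\log(1+r)-1-\theta$.} If $\alpha=0$, the best choice of $\beta$ is $0$. Otherwise $f(\sqrt\lambda\alpha,\sqrt\lambda\beta,u+(1-\lambda)|\alpha|^2)$ is convex in $\lambda\in[0,1+u/|\alpha|^2]$. It is thus enough to treat the cases $\alpha=\beta=0$ and $u=0$.

In the first case, $f\le\log(1+r)-1-\log\sigma$, and $\log\sigma\ge\omega r/(1+\omega r)\ge\theta$.

In the second case, the coefficient of $\langle\alpha,\beta\rangle$ in $Q_1$ is nonpositive, because $\eta(1+r)\ge\omega/\sigma$. We may therefore take $\alpha$ and $\beta$ to be nonnegative scalars, and then $f$ is concave. At $(\alpha_0,\beta_0)$ with $\alpha_0=\sqrt{1+r}$, the last identity in \eqref{eq:par} gives
\[
\tfrac12\partial_\alpha Q_1=\alpha_0\Big[\eta(1+r)+\frac{(1-\omega)^2}{\sigma(1+r)}\Big]=\frac1{\alpha_0},\qquad
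\tfrac12\partial_\beta Q_1=\alpha_0\Big[\frac{\omega(1-\omega)}{\sigma(1+r)}-\eta\Big]=-\frac\theta{\beta_0}.
\]
This point is stationary for $f$, so it is a maximum. Homogeneity gives $Q_1=1-\theta$ there, and hence $f=\log(1+r)-1-\theta$. Now \eqref{eq:sum} yields $\Delta\le\log(1+r)$. With Theorem \ref{thm:approx}, this proves $D_J=D^\star$.

\emph{Step 5: the whole region.} Return to the unscaled source and fix an encoder. Let $\mu$ be the per-symbol error of $\E[S|Y]$, and let $nw^2$ be the squared Wasserstein distance from the law of $\E[S|Y]$ to $\gamma_n$. The least distortion over all decoders at perception $P$ is $\mu+(w-\sqrt P)_+^2$ \cite{FMM}. We know that $\mu\ge D_0$, and we have just shown that $\mu+w^2\ge D^\star$. The function $\mu+\big(\sqrt{(D^\star-\mu)_+}-\sqrt P\big)_+^2$ is nondecreasing in $\mu$, which proves the converse.

For the code \eqref{eq:code}, the linear estimate of $S'$ from $Y$ and the true index has error $v_1(1-r^2)=D_0$. As $k\to\infty$ and then $\epsilon\to0$, these encoders have $\mu\to D_0$ and $\mu+w^2\to D^\star$. They therefore attain the entire boundary.
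\end{proof}

\section{Conclusion}\label{sec:conc}
On the Gaussian channel, under sub-decomposable strong-sense perception measures and without common randomness, separation loses less than half a bit per channel use. For the quadratic Gaussian source with perfect realism, subspace selection combined with analog transmission is within $10\%$ of optimal. It is exactly optimal under Gaussian signaling, and among all codes when $\kappa\ge1$ and $\kappa\Gamma\le1/24$. We conjecture that $D_J=D^\star$ for all parameters. By Theorem \ref{thm:gs}, a counterexample would need a channel input outside Definition \ref{def:gs}.

\appendices
\section{Proof of Proposition \ref{prop:level}}
The inequality has the form of the one-step replica symmetry breaking bound for spherical spin glasses \cite{CS}. We obtain it as a tangent bound for a concave function. The lemma below is a variant of \cite[Prop.~5.5]{CHI}, with a prescribed marginal in place of symmetry.

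A $C^2$ map $g$ from $\R^l$ to the positive definite $q\times q$ matrices is \emph{Nakano log-concave} if, for all $u_1,\ldots,u_l\in\R^q$,
\[
\sum_{j,k}\langle(\partial_j\partial_kg)u_j,u_k\rangle\le\langle g^{-1}b,b\rangle,\qquad b=\sum_j(\partial_jg)u_j .
\]
By the chain rule, this property is preserved under composition with a linear map. It is also preserved under multiplication by a smooth positive log-concave function \cite[Prop.~2.1]{Raufi}. Raufi's theorem \cite[Thm.~1.2]{Raufi}, \cite[Thm.~1]{CE} states that if $g(v,y)$ is Nakano log-concave and integrable in $y$, then $\int g(v,y)\,dy$ is Nakano log-concave.

\begin{lemma}\label{lem:concave}
Let $\mu$ be a positive probability vector on a finite set $T$, and let $H\sim\mathcal N(0,K)$ be indexed by $T$. Then
\[
\Psi(K)=\inf_{v\in\R^T}\Big\{\log\E\exp\max_{x\in T}(H_x+v_x)-\langle\mu,v\rangle\Big\}
\]
is concave on the positive semidefinite matrices.
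\end{lemma}

\begin{proof}
For a symmetric matrix $U$, write $\partial_U=\sum U_{jk}\partial_j\partial_k$. If $g=\nabla^2\Phi$, symmetry of the derivatives reduces Nakano log-concavity to
\begin{equation}\label{eq:nak}
\partial_U^2\Phi\le\langle g^{-1}\nabla\partial_U\Phi,\nabla\partial_U\Phi\rangle\quad\text{for all symmetric }U .
\end{equation}
This holds for $\Lambda(z)=\log(1+\sum_{i\le q}e^{z_i})$. Indeed, its derivatives of order at least two are the cumulants of a centered vector $\zeta$ supported on $q+1$ affinely independent points. The left side of \eqref{eq:nak} is $\Var(\zeta^TU\zeta)-2\tr(UgUg)$. The right side is the variance of the linear projection of $\zeta^TU\zeta$ on $\zeta$. It equals the full variance, since every function of $\zeta$ is affine.

Let $\xi$ be a linear image of a vector with a smooth positive log-concave density, independent of $H$. Set $\Phi(K,v)=\E\Lambda(v+H+\xi)$. By the facts above, $\Phi$ satisfies \eqref{eq:nak} in $v$. For $\pi$ in the interior of the simplex, $\Phi-\langle\pi,v\rangle$ is coercive and has a positive definite Hessian. Along a segment $K+2\tau U$ of covariance matrices, Gaussian interpolation gives $\partial_\tau\Phi=\partial_U\Phi$. Implicit differentiation at the minimizer then yields
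\[
\frac{d^2}{d\tau^2}\min_v\{\Phi-\langle\pi,v\rangle\}=\partial_U^2\Phi-\langle(\nabla^2\Phi)^{-1}\nabla\partial_U\Phi,\nabla\partial_U\Phi\rangle\le0 .
\]
Now $\beta^{-1}\Lambda(\beta z)\to\max(0,z_1,\ldots,z_q)$ uniformly as $\beta\to\infty$. After subtracting one coordinate from the others, we conclude that
\[
K\mapsto\inf_v\{\E\max_i(H_i+\xi_i+v_i)-\langle\pi,v\rangle\}
\]
is concave for any finite index set and any positive probability vector $\pi$.

Apply this on $\{1,\ldots,J\}\times T$, with $J$ independent copies $H^j$ of $H$ and $\pi(j,x)=\mu(x)/J$. Take $\xi_{j,x}=\xi_j$ to be independent centered Gumbel variables, so that $\E\max_j(z_j+\xi_j)=\log\sum_je^{z_j}$. By symmetry and convexity, $v$ may be taken independent of $j$. Thus
\[
\inf_v\{\E\log\bar Z-\langle\mu,v\rangle\},\qquad \bar Z=\frac1J\sum_jZ_j,\qquad Z_j=\exp\max_x(H^j_x+v_x),
\]
is concave in $K$. Normalize $\max v=0$, so that $|\log Z_j|\le\max_x|H_x^j|$. Then
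\[
0\le\log\E Z_1-\E\log\bar Z\le\E\frac{\E Z_1-\bar Z}{\bar Z}\le\sqrt{\Var(Z_1)\,\E Z_1^{-2}/J},
\]
which tends to zero uniformly in $v$. Letting $J\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:level}]
Let $\chi:\R^m\to\R^n$ be smooth with compact support. Put
\[
\lambda_i=\sqrt{1+1/\ell_i},\quad L=\sum_i\log\lambda_i,\quad Q(x)=\sum_i\frac{x_i^2}{2\ell_i},\quad \chi_0(x)=\Big(\frac{x_i}{\ell_i\lambda_i}\Big)_i,\quad S_0=(\lambda_iA_i)_i .
\]
A direct calculation gives $\E\langle S_0,\chi_0(A)\rangle-\KL(S_0)=\E Q(A)+L$.

Let $\bar A$ be a finite-valued function of $A$, with range $T\subset\R^m$ and law $\mu$. Let $K$ and $K_0$ be the Gram matrices of $\chi$ and $\chi_0$ on $T$. The Donsker--Varadhan inequality gives $\Psi(K)\ge\E\langle S,\chi(\bar A)\rangle-\KL(S)$, and the same holds for $(K_0,S_0,\chi_0)$. For $0<\theta<1/2$, bound $\Psi(\theta K+(1-\theta)K_0)$ from below by Lemma \ref{lem:concave}. Bound it from above by choosing $v=-(1-\theta)Q$ and enlarging $T$ to $\R^m$. Letting $\bar A\to A$ in $L^2$, we obtain
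\begin{align}
&\theta\big(\E\langle S,\chi(A)\rangle-\KL(S)\big)+(1-\theta)L\notag\\
&\qquad\le\log\E\exp\sup_x\big\{\sqrt\theta\langle G,\chi(x)\rangle+\sqrt{1-\theta}\langle G',\chi_0(x)\rangle-(1-\theta)Q(x)\big\},\label{eq:tangent}
\end{align}
where $G$ and $G'$ are independent standard Gaussian vectors.

Substitute $\sqrt{1-\theta}\,x=A'+b$, where $A_i'=G_i'/\lambda_i$. The last two terms in braces become $Q(A')-Q(b)$. The weight $e^{Q(A')}$ has mean $e^L$, and $A'$ has law $\gamma_m$ under the normalized weight. With $\chi_\theta=\chi(\cdot/\sqrt{1-\theta})$, the right side of \eqref{eq:tangent} is therefore
\[
L+\log\E\exp\sup_b\big\{\sqrt\theta\langle G,\chi_\theta(A+b)\rangle-Q(b)\big\},
\]
with $A$ independent of $G$. The supremum is $O(\sqrt\theta|G|)$ in absolute value and is attained at $|b|=O(\sqrt\theta|G|)$. By Taylor's theorem it equals
\[
\sqrt\theta\langle G,\chi_\theta(A)\rangle+\frac\theta2\sum_i\ell_i\langle G,\partial_i\chi_\theta(A)\rangle^2+O(\theta^{3/2}|G|^3).
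\]
Expanding the exponential and comparing terms of order $\theta$ in \eqref{eq:tangent} gives
\[
\E\langle S,\chi(A)\rangle\le\KL(S)+L+\frac12\E|\chi(A)|^2+\frac12\sum_i\ell_i\E|\partial_i\chi(A)|^2 .
\]
Smooth cutoffs extend this to polynomials. For $\chi=\sum_pc_ph_p$, the last two terms add up to $\frac12\sum_p(1+\sum_i\ell_ip_i)|c_p|^2$. Take $c_p=\E[Sh_p(A)]/(1+\sum_i\ell_ip_i)$ on a finite set of indices, and let the set increase.
\end{proof}

\begin{thebibliography}{99}
\bibitem{blau} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{TCN} C. Tian, J. Chen, and K. Narayanan, ``Source-channel separation theorems for distortion perception coding,'' arXiv:2501.17706.
\bibitem{Qu} X. Qu, R. Li, J. Chen, L. Yu, and X. Wang, ``Channel-aware optimal transport: A theoretical framework for generative communication,'' arXiv:2412.19025.
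\bibitem{TCDS} C. Tian, J. Chen, S. Diggavi, and S. Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{XLC} G. Xu, W. Liu, and B. Chen, ``A lossy source coding interpretation of Wyner's common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Had} F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari, and M. R. Aref, ``Simulation of a channel with another channel,'' arXiv:1305.5901.
\bibitem{MP} U. Mittal and N. Phamdo, ``Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{ZT} L. Zheng and D. N. C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{CHI} H.-B. Chen, F.-H. Ho, and V. Issa, ``Free energy of non-convex vector spin glasses,'' arXiv:2610.18744.
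\bibitem{Raufi} H. Raufi, ``Log concavity for matrix-valued functions and a matrix-valued Pr\'ekopa theorem,'' arXiv:1311.7343.
\bibitem{CE} D. Cordero-Erausquin, ``On matrix-valued log-concavity and related Pr\'ekopa and Brascamp-Lieb inequalities,'' arXiv:1801.04862.
\bibitem{SLY} N. Saldi, T. Linder, and S. Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Wagner} A. B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{GS} M. Gastpar and E. Sula, ``Relaxed Wyner's common information,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019.
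\bibitem{FMM} D. Freirich, T. Michaeli, and R. Meir, ``A theory of the distortion-perception tradeoff in Wasserstein space,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{CS} A. Crisanti and H.-J. Sommers, ``The spherical $p$-spin interaction spin glass model: The statics,'' \emph{Z. Phys. B}, vol. 87, 1992.
\end{thebibliography}
\end{document}
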